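# Pointwise Estimation for a Regression Model with an Unknown Multiplicative Noise Factor and Known Response Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For geometrically strong mixing data with known multiplicative noise and known design density, Chen and Kou estimate a regression function in $B^s_{p,q}$ at a point with squared error of order $n^{-2\nu/(2\nu+d)}$, where $\nu=s-d/p>0$. We let the noise contain an unknown factor of the response, with smoothness $\beta$. The population shares of a family of response strata are assumed known, and the strata satisfy a boundedness condition. Both requirements are void when the noise is known. We obtain the rate
$$n^{-2\nu/(2\nu+d)}+n^{-4/(2+d/\nu+1/\beta)}$$
and, for given $\beta$, adapt to $\nu$ at a logarithmic cost. For uniform marginals, dyadic strata and noise depending only on the response, both results are optimal. In that case the rate for known noise survives exactly when $\beta\ge\nu/(2\nu+d)$, and we determine all rate exponents that one estimator can attain when $\nu$ and $\beta$ are both unknown.

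## 1. Introduction

Let $(U,V)$ have density $g$ on $[0,1]^d\times\mathbb R$, let $h$ be the density of $U$, and let $\rho$ be a given function. The object of interest is
$$r(x)=\mathbb E[\rho(V)\mid U=x].\tag{1}$$
When units enter a sample with unequal probabilities, $g$ is seen only through a multiplicative noise. We observe $(X_1,Y_1),\dots,(X_n,Y_n)$ from a strictly stationary process with marginal density
$$f(x,y)=\omega(x,y)\,b(y)\,g(x,y).\tag{2}$$
The functions $\omega$ and $h$ are known. The factor $b$, which includes the normalizing constant, is **unknown**.

Earlier wavelet results for (1)–(2) take $b$ constant. Global errors are studied by Chaubey et al. [1], Chesneau and Shirazi [2] and Kou and Liu [3]. For the pointwise squared error under strong mixing, Chen and Kou [4, Theorem 3] prove the rate $n^{-2\nu/(2\nu+d)}$ for a linear estimator and $(\ln n)^3n^{-2\nu/(2\nu+d)}$ for an adaptive one. In white noise the best adaptive rate is $(\ln n/n)^{2\nu/(2\nu+d)}$ [5–7]. Bertin et al. [8, 9] attain it for unbiased univariate regression with a mixing design. Unknown biases are considered by Lloyd and Jones [10] in density estimation and by Maity et al. [11] in classification.

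This paper extends the theorem of [4] to unknown $b$ and shows how far such an extension can go. Some information on the population is indispensable. Indeed, if $\omega=1$, $g(x,y)=\pi(y)$ on $[0,1]^{d+1}$ and $b=1/\pi$, then neither $f$ nor $h$ depends on $\pi$, while $r=\int\rho\pi$ does. As in post-stratification, we therefore assume that the population shares of some strata of responses are known.

The closest result that we know is that of Kennedy et al. [12], who find a rate of the same two-term form for conditional treatment effects with independent data and known smoothness. Undersmoothing a nuisance function on a separate subsample is an idea used by Newey and Robins [13], and our comparison of two mixtures follows Robins et al. [14]. The logarithmic cost in our second regime parallels that for quadratic functionals [15]. Polynomial costs of adaptation between non-nested classes were found by Cai and Low [16] for linear functionals in white noise.

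### 1.1. Strong Mixing and Assumptions

**Definition 1.** The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma\{(X_i,Y_i),i\le0\}$ and $E'\in\sigma\{(X_i,Y_i),i\ge k\}$.

Let $\mathcal P_0,\mathcal P_1,\dots$ be finite Borel partitions of $\mathbb R$, each refining the previous one. Their elements are the *strata*. Write $\Pi$ for the law of $V$. The shares $\Pi(A)$ of the strata are known. We assume the following, with given positive constants.

*C1.* $h\ge c_1$ on $[0,1]^d$.

*C2.* $c_2\le\omega\le c_3$ and $c_2\le b\le c_3$.

*C3.* $\rho$ is bounded and integrable.

*C4.* $\alpha(k)\le\gamma e^{-c_4k}$.

*C5.* For every $k\ge1$, the density $f_k$ of $(X_1,Y_1,X_{k+1},Y_{k+1})$ satisfies $|f_k-f\otimes f|\le c_5$.

*C6.* For all $l\ge0$, $A\in\mathcal P_l$, $k\ge1$ and almost all $u$,
$$\Pi(A)\ge 2^{-l}/c_6,\qquad \mathbb P(V\in A\mid U=u)\le c_6\Pi(A),\qquad \mathbb P(Y_1\in A,\,Y_{k+1}\in A)\le c_6\Pi(A)^2.$$

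Let $\|\cdot\|_\Pi$ be the norm of $L^2(\Pi)$. Let $b_l$ equal, on each $A\in\mathcal P_l$, the $\Pi$-average of $b$ over $A$. The smoothness $\beta>0$ of the noise is measured by
$$\|b-b_l\|_\Pi\le L2^{-l\beta}\qquad(l\ge0).\tag{3}$$
Three cases should be kept in mind.

(a) *Known noise.* If every $\mathcal P_l=\{\mathbb R\}$ and $b$ is constant, then C6 and (3) hold trivially, for every $\beta$. Nothing need be known about $\Pi$. This is the setting of [4].

(b) *Quantile strata.* Let $F$ be the distribution function of $V$, and let $\mathcal P_l$ consist of $2^l$ intervals of equal share. Then C6 follows from C2 and C5 if $g/h$ is bounded and the density of $V$ is bounded below where it is positive. For $\beta<1$, (3) holds if $b\circ F^{-1}\in B^\beta_{2,\infty}$. It holds with $\beta=1/2$ for every $b$ of bounded variation, since $\|b-b_l\|_\Pi^2\le2^{-l}\sum_A(\operatorname{osc}_Ab)^2$.

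(c) *The standard case*, used for lower bounds. This is (b) with $\omega=1$, $h=1$, $V$ uniform on $[0,1]$, and $\rho$ not almost everywhere constant on $[0,1]$. The point of estimation lies in $(0,1)^d$, and $c_1\le1$, $c_2\le1/2$, $c_3\ge2$, $c_6\ge4$.

### 1.2. Wavelets and Besov Space

Fix an integer $m\ge1$. For $1\le p,q\le\infty$ and $d/p<s<m$, let $B^s_{p,q}(H)$ consist of the continuous functions on $[0,1]^d$ with
$$\big\|\big(2^{js}\varpi(r,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}\le H,$$
where $\varpi$ is the modulus of smoothness of order $m$. Up to a change of radius, this contains the restrictions to the cube of the functions considered in [4]. Put $\nu=s-d/p$.

We use the multiwavelet spaces of Alpert [17]. Thus $P_j$ is the orthogonal projection onto functions that are polynomials of coordinate degree less than $m$ on each dyadic cube of side $2^{-j}$. Its kernel $K_j(x,u)$ is bounded by $C2^{jd}$ and vanishes unless $x$ and $u$ lie in the same cube.

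We write $A\lesssim B$ if $A\le CB$ for all large $n$, uniformly over the model, and $A\sim B$ if also $B\lesssim A$.

**Lemma 2.** *If $r\in B^s_{p,q}(H)$, then $\sup_x|P_jr(x)-r(x)|\lesssim H2^{-j\nu}$.*

*Proof.* Whitney's inequality gives $\|r-P_jr\|_p\lesssim\varpi(r,2^{-j})_p$ [18]. By equivalence of norms on polynomials, $\sup|P_{j+1}r-P_jr|\lesssim 2^{jd/p}H2^{-js}$. Sum over the levels. □

## 2. Wavelet Estimators and Theorems

Fix $x\in[0,1]^d$ and put $n'=\lfloor n/5\rfloor$. For $t=1,2,3$, let $M_t(\phi)$ be the average of $\phi(X_i,Y_i)$ over the block $(2t-2)n'<i\le(2t-1)n'$. An unbiased estimator of $b_l$ is
$$\hat b^{(t)}_l=\sum_{A\in\mathcal P_l}\frac{M_t(\mathbf 1_A/\omega)}{\Pi(A)}\mathbf 1_A .$$
Call $(j,l)$ *admissible* if
$$2^{jd}\ge(\ln n)^{16},\qquad 2^l\ge n,\qquad v_{j,l}:=2^{jd+l}/n^2\le(\ln n)^{-16}.$$
For such a pair, let $l'$ be the least integer with $4^{l'}\ge2^{jd+l}/(\ln n)^{16}$. Then $l/2\le l'\le l$ and $2^{l'}\le n$. Let $\tilde b$ be $\hat b^{(1)}_{l'}$ truncated to $[c_2,c_3]$. We estimate $1/b$ by one Newton step,
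$$\hat w=2/\tilde b-\hat b^{(2)}_l/\tilde b^{2}.\tag{4}$$
This is linear in $\hat b_l^{(2)}$, so it remains useful when there are far more strata than observations.

The linear wavelet estimator with these weights is
$$\hat r_{j,l}=M_3(\phi_{\hat w}),\qquad \phi_w(u,y)=\frac{\rho(y)w(y)K_j(x,u)}{\omega(u,y)h(u)}.\tag{5}$$
Its random error is measured by the statistic
$$\hat\sigma_{j,l}^2=\frac{2^{jd}\ln n}{n}W(\hat w),\qquad W(w)=\frac{2^l}n+\|w\|_\Pi^2+\int w^2|\rho|\,dy .$$

For adaptation we use a rule of Goldenshluger–Lepski type [5, 19]. Given a finite ordered family of estimators $\hat r_i$ with tolerances $\tau_i\ge0$, choose $\hat\imath$ to minimize
$$\tau_i+\max_{i'\ge i}\big(|\hat r_i-\hat r_{i'}|-\tau_i-\tau_{i'}\big)_+ ,\tag{6}$$
and return $\hat r_{\hat\imath}$ truncated to $[-\|\rho\|_\infty,\|\rho\|_\infty]$.

Given $\beta_0>0$, let $l(j)$ be the least $l$ with $2^l\ge n$ and $2^{-2l\beta_0}\le v_{j,l}\ln n$. The nonlinear estimator $\hat r^{\rm non}$ applies (6) to the $\hat r_{j,l(j)}$ with $(j,l(j))$ admissible, ordered by increasing $j$, with $\tau_j=\kappa\hat\sigma_{j,l(j)}$. The constant $\kappa$ depends only on $d,m,\rho,L$ and the constants of C1–C6.

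For $\theta=(s,p,q,\beta)$, let $\mathcal M(\theta)$ be the set of models satisfying C1–C6, (3) and $r\in B^s_{p,q}(H)$. Put
$$R_n(\hat r,\theta)=\sup_{\mathcal M(\theta)}\mathbb E|\hat r-r(x)|^2,\qquad
\varepsilon_n(\ell,\theta)=\max\Big\{\Big(\frac \ell n\Big)^{\frac1{2+d/\nu}},\Big(\frac \ell{n^2}\Big)^{\frac1{2+d/\nu+1/\beta}}\Big\}.$$

**Theorem 3.** *Let $1\le p,q\le\infty$, $d/p<s<m$ and $\beta>0$.*

*(i) For a suitable pair $(j,l)$, $R_n(\hat r_{j,l},\theta)\lesssim\varepsilon_n(1,\theta)^2$.*

*(ii) If $\kappa$ is large enough and $\beta_0=\beta$, then $R_n(\hat r^{\rm non},\theta)\lesssim\varepsilon_n(\ln n,\theta)^2$. The single choice $\beta_0=1/2$ gives*
$$R_n(\hat r^{\rm non},\theta)\lesssim(\ln n/n)^{2\nu/(2\nu+d)}\qquad\text{whenever }\beta\ge\nu/(2\nu+d).\tag{7}$$

*(iii) In the standard case, every estimator satisfies $R_n(\hat r,\theta)\gtrsim\varepsilon_n(1,\theta)^2$. If moreover $R_n(\hat r,\theta')\lesssim\varepsilon_n(\ln n,\theta')^2$ for some $\theta'$ with $\nu'>\nu$ and $\beta'=\beta$, then $R_n(\hat r,\theta)\gtrsim\varepsilon_n(\ln n,\theta)^2$.*

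*Remark 4.* In case (a), Theorem 3 recovers the linear rate of [4] and lowers the adaptive factor from $(\ln n)^3$ to $(\ln n)^{2\nu/(2\nu+d)}$. Since $\nu/(2\nu+d)<1/2$, in case (b) the same rates hold for an unknown monotone $b$, whatever the value of $\nu$. Rougher noise has a polynomial cost. For $d=\nu=1$ and $\beta=1/5$, the minimax rate in the standard case is $n^{-1/2}$ instead of $n^{-2/3}$.

Now let $\nu$ and $\beta$ both be unknown. We have $\varepsilon_n(1,\theta)=n^{-e(\theta)}$, where
$$e(\theta)=\min\Big\{\frac1{2+d/\nu},\ \frac2{2+d/\nu+1/\beta}\Big\}.$$

**Theorem 5.** *Let $\Theta$ be any set of parameters as in Theorem 3, and let $\psi:\Theta\to(0,\infty)$. Suppose that for all $\theta,\theta'\in\Theta$,*
$$\psi(\theta)\le e(\theta),\qquad \min\{\psi(\theta),\psi(\theta')\}\le\frac{2}{2+\min\{2,d/\nu\}+1/\beta'} .\tag{8}$$
*Then one estimator satisfies $R_n(\hat r,\theta)\lesssim(\ln n)^{22}n^{-2\psi(\theta)}$ for every $\theta\in\Theta$. Conversely, in the standard case, if one estimator satisfies $R_n(\hat r,\theta)\le n^{-2\psi(\theta)+o(1)}$ for every $\theta\in\Theta$, then (8) holds.*

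The power 22 is not claimed to be optimal.

**Corollary 6.** *In the standard case, one estimator is minimax up to logarithmic factors on every class indexed by*
$$\Theta_0=\{\theta:\ \beta\ge\nu/(2\nu+d)\ \text{ or }\ \nu\le d/2\}.$$
*If any further parameter is added to $\Theta_0$, no such estimator exists.*

## 3. Auxiliary Results

In Lemmas 7–10 the constants do not depend on $\theta$, $H$ or $L$. For bounded $\phi$, put $Z_t(\phi)=M_t(\phi)-\int\phi f$ and
$$\sigma^2(\phi)=\sum_{k\ge0}\big|\operatorname{Cov}\big(\phi(X_0,Y_0),\phi(X_k,Y_k)\big)\big|,\qquad
\Lambda(\phi)=\sigma(\phi)\sqrt{\frac{\ln n}n}+(1+\|\phi\|_\infty)\frac{(\ln n)^4}n .$$
For a random function, $\int\phi f$, $\sigma$ and $\Lambda$ are evaluated at its realized value.

We use two known inequalities. The first is Ibragimov's: $|\operatorname{Cov}(\xi,\xi')|\le4\alpha(k)\|\xi\|_\infty\|\xi'\|_\infty$ when $\xi$ and $\xi'$ depend on a past and a future at distance $k$.

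The second is the Bernstein inequality of Rio [20] and Liebscher [21]. Let $(\eta_i)$ be centred and stationary, with mixing coefficients at most $\alpha(\cdot)$ and $|\eta_i|\le M$. Put $D_k=\max_{i\le2k}\operatorname{Var}(\eta_1+\dots+\eta_i)$. For $1\le k\le N/2$ and $y>0$,
$$\mathbb P\Big(\Big|\sum_{i\le N}\eta_i\Big|\ge y\Big)\le4\exp\Big(-\frac{y^2}{16(ND_k/k+yMk/3)}\Big)+\frac{32M}yN\alpha(k).\tag{9}$$

**Lemma 7.** *Let $2^l\le n^2$ and $\hat\phi=\sum_{A\in\mathcal P_l}\hat c_A\phi_A$. Suppose that the $\phi_A$ are deterministic, the $\hat c_A$ depend only on blocks preceding block $t$, and all are bounded by $n^3$. Then*
$$\mathbb EZ_t(\hat\phi)^2\lesssim n^{-1}\mathbb E\sigma^2(\hat\phi)+n^{-10},\qquad \mathbb P\big(|Z_t(\hat\phi)|>C\Lambda(\hat\phi)\big)\le n^{-10}.$$

*Proof.* First let $\phi$ be deterministic, with $M=\|\phi\|_\infty$. Clearly $\mathbb EZ_t(\phi)^2\le2\sigma^2(\phi)/n'$. Apply (9) with $k=\lceil(\ln n)^3\rceil$ and $D_k\le4k\sigma^2(\phi)$. For $z\ge1$,
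$$\mathbb P\Big(|Z_t(\phi)|>C\big(\sigma(\phi)\sqrt{z/n}+Mkz/n\big)\Big)\le4e^{-z}+Cn\alpha(k).$$
Let $u=2\lceil\ln n\rceil$. Integrating this tail bound and using $|Z_t(\phi)|\le2M$, we get
$$\big(\mathbb EZ_t(\phi)^u\big)^{1/u}\lesssim\sigma(\phi)\sqrt{u/n}+Mku/n+M(n\alpha(k))^{1/u}\lesssim\Lambda(\phi).$$

For random coefficients, expand $(Z_t(\hat\phi)/\Lambda(\hat\phi))^u$ into at most $(c_6n^2)^u$ terms of the form
$$\prod_{i\le u}\frac{\hat c_{A_i}}{\Lambda(\hat\phi)}\cdot\prod_{i\le u}Z_t(\phi_{A_i}).$$
Both products are bounded by $n^{4u}$, and they are separated in time by at least $n'$. By Ibragimov's inequality, replacing block $t$ by an independent copy changes the expectation of the sum by at most $e^{C(\ln n)^2}\alpha(n')\le n^{-10}$. Hence $\mathbb E(Z_t(\hat\phi)/\Lambda(\hat\phi))^u\le C^u$, and Markov's inequality gives the second claim. The same expansion of $Z_t(\hat\phi)^2$ gives the first. □

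**Lemma 8.** *The following bounds hold.*

*(i) $\sigma^2(\phi)\lesssim\|\phi\|_\infty^2$. If $\|\phi\|_\infty\le n^5$, then also $\sigma^2(\phi)\lesssim1+\ln n\int\phi^2f$.*

*(ii) $\sigma^2(\mathbf 1_A/\omega)\lesssim\Pi(A)$ for every stratum $A$.*

*(iii) $\sigma^2(\phi_w)\lesssim2^{jd}W(w)$ if $(j,l)$ is admissible, $w$ is constant on the strata of $\mathcal P_l$, and $|w|\le n^3$.*

*Proof.* (i) The first bound follows from Ibragimov's inequality and C4. If $\|\phi\|_\infty\le n^5$, the lags $k>C\ln n$ contribute at most 1. Each other lag contributes at most $\int\phi^2f$.

(ii) The variance is $\lesssim\Pi(A)$ by C2. By C6, the covariance at lag $k\ge1$ is in modulus $\lesssim\min\{\Pi(A)^2,\alpha(k)\}\le\Pi(A)\alpha(k)^{1/2}$.

(iii) By C1–C3 and C6,
$$\int\phi_w^2f\lesssim\int\frac{K_j(x,u)^2}{h(u)}\,\mathbb E[w(V)^2\mid U=u]\,du\lesssim2^{jd}\|w\|_\Pi^2 .$$
By C5, each covariance at a positive lag is in modulus
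$$\lesssim\Big(\int|\rho w|\,dy\Big)^2\le\|\rho\|_1\int w^2|\rho|\,dy.$$
Use this for $k\le C\ln n$ and treat the larger lags as in (i). It remains to note that $\ln n\le2^{jd}$ and $W(w)\ge1$. □

Put $\hat T_l=\int\hat b_l^{(1)}\hat b_l^{(2)}d\Pi$. For any function $c$ that is constant on the strata of $\mathcal P_l$,
$$\int c\,(\hat b^{(t)}_l-b_l)\,d\Pi=Z_t(c/\omega).\tag{10}$$

**Lemma 9.** *For every $y$, $\mathbb E\,\hat b^{(t)}_l(y)^2\lesssim1+2^l/n$. With probability $1-O(n^{-8})$, simultaneously for $t=1,2$ and all the indicated $l$,*
$$\|\hat b^{(t)}_l-b_l\|_\infty\lesssim\sqrt{2^l\ln n/n}+2^l(\ln n)^4/n\qquad(2^l\le n^2),\tag{11}$$
$$\big|\hat T_l-\|b_l\|_\Pi^2\big|\lesssim(\ln n)^82^{l/2}/n\qquad(n\le2^l\le n^2).\tag{12}$$

*Proof.* On $A\in\mathcal P_l$ we have $\hat b_l^{(t)}-b_l=Z_t(\mathbf 1_A/\omega)/\Pi(A)$. The moment bound follows from Lemma 8(ii) and C6. Inequality (11) follows from Lemma 7 and a union bound over $O(n^2)$ strata.

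By (10),
$$\hat T_l-\|b_l\|_\Pi^2=Z_2(\hat b_l^{(1)}/\omega)+Z_1(b_l/\omega).$$
The function $\hat b_l^{(1)}$ is nonnegative, and its $\Pi$-integral is at most $1/c_2$. Under (11), for $2^l\ge n$,
$$\|\hat b^{(1)}_l\|_\Pi^2\lesssim\|\hat b^{(1)}_l\|_\infty\lesssim2^l(\ln n)^4/n .$$
Lemmas 7 and 8(i) now bound the two terms together by a multiple of
$$(\ln n)^32^{l/2}/n+(\ln n)^82^l/n^2+\sqrt{\ln n/n}.$$
This proves (12). □

For an admissible pair, put $B_{j,l}=\|b-b_l\|_\Pi+\|b-b_{l'}\|_\Pi^2$. Since $2l'\ge l$, condition (3) gives
$$B_{j,l}\le(L+L^2)2^{-l\beta}.\tag{13}$$

**Lemma 10.** *For admissible pairs,*
$$\mathbb E\hat\sigma_{j,l}^2\lesssim v_{j,l}\ln n,\qquad \mathbb E|\hat r_{j,l}-P_jr(x)|^2\lesssim B_{j,l}^2+v_{j,l}.\tag{14}$$
*There is an event $\mathcal G$ of probability $1-O(n^{-8})$ on which (12) holds and, for all admissible pairs,*
$$|\hat r_{j,l}-P_jr(x)|\le C_*(B_{j,l}+\hat\sigma_{j,l}).\tag{15}$$

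*Proof.* Write $v=v_{j,l}$. Since $|\hat w|\lesssim1+\hat b_l^{(2)}$, Lemma 9 and C3 give $\mathbb EW(\hat w)\lesssim2^l/n$. This is the first part of (14).

Let $G(V)$ be the conditional expectation of $\rho(V)K_j(x,U)/h(U)$ given the $\sigma$-field generated by all events $\{V\in A\}$, with $A$ a stratum. By C6,
$$\Big|\int_AG\,d\Pi\Big|\le\|\rho\|_\infty\int|K_j(x,u)|\,\mathbb P(V\in A\mid U=u)\,du\lesssim\Pi(A).$$
Martingale convergence gives $|G|\lesssim1$. By (3), $b(V)$ is measurable for the same $\sigma$-field up to null sets. Hence $\int\phi_{\hat w}f=\int\hat wbG\,d\Pi$, while $\int G\,d\Pi=P_jr(x)$. It follows that
$$\hat r_{j,l}-P_jr(x)=Z_3(\phi_{\hat w})+D,\qquad D=\int(\hat wb-1)G\,d\Pi .$$

*Upper bound of $D$.* Definition (4) gives
$$\hat wb-1=-\frac{(b-\tilde b)^2}{\tilde b^2}+\frac b{\tilde b^2}\big(b-\hat b_l^{(2)}\big).$$
Let $\Gamma$ be obtained by averaging $bG/\tilde b^2$ over each stratum of $\mathcal P_l$ with respect to $\Pi$. It is bounded and depends only on the first block. By (10),
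$$|D|\lesssim\|\tilde b-b\|_\Pi^2+\|b-b_l\|_\Pi+|Z_2(\Gamma/\omega)| .$$
Truncation to $[c_2,c_3]$ does not increase the distance to $b$. So (11) and the choice of $l'$ yield
$$\|\tilde b-b\|_\Pi^2\lesssim\|b-b_{l'}\|_\Pi^2+(\ln n)^82^{l'}/n\lesssim\|b-b_{l'}\|_\Pi^2+\sqrt v .$$
By Lemmas 7 and 8(i), $|Z_2(\Gamma/\omega)|\lesssim\sqrt{\ln n/n}\le\sqrt v$ with probability at least $1-n^{-10}$. Thus $|D|\lesssim B_{j,l}+\sqrt v$ with probability $1-O(n^{-8})$. We always have $|D|\lesssim n^2$, so $\mathbb ED^2\lesssim B_{j,l}^2+v$.

*Upper bound of $Z_3$.* Lemmas 7 and 8(iii) give $\mathbb EZ_3(\phi_{\hat w})^2\lesssim v$, which completes (14). Under (11), $\|\hat w\|_\infty\lesssim2^l(\ln n)^4/n$. Outside a further event of probability at most $n^{-10}$, therefore,
$$|Z_3(\phi_{\hat w})|\lesssim\hat\sigma_{j,l}+v(\ln n)^8\le\hat\sigma_{j,l}+\sqrt v .$$
Finally, $\hat\sigma_{j,l}^2\ge v\ln n$, and there are $O((\ln n)^2)$ admissible pairs. This proves (15). □

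**Lemma 11.** *If $\Delta\ge0$ and $|\hat r_i-r(x)|\le\Delta+\tau_i$ for all $i\ge i_*$, then the output of rule (6) has error at most $3\Delta+3\tau_{i_*}$.*

*Proof.* The criterion is at most $\tau_{i_*}+2\Delta$ at $i_*$, hence also at $\hat\imath$. If $\hat\imath\ge i_*$, the error is at most $\Delta+\tau_{\hat\imath}\le3\Delta+\tau_{i_*}$. If $\hat\imath<i_*$, then $|\hat r_{\hat\imath}-\hat r_{i_*}|\le2\tau_{i_*}+2\Delta$, and the triangle inequality applies. Truncation does no harm, since $|r(x)|\le\|\rho\|_\infty$. □

We next construct the models for the lower bounds, in the standard case. All of them have independent observations, so C4 and C5 hold.

Choose a Haar function $\zeta$ on $[0,1]$, with values in $\{0,\pm1\}$, such that $\int\zeta=0$ and $c_\rho:=\int\rho\zeta\ne0$. Choose $\Phi\in C_c^\infty(\mathbb R^d)$ with $|\Phi|\le1/8$, $\Phi(0)\ne0$ and $\int\Phi=0$. For small $\eta>0$, put
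$$\Phi_\eta(u)=\Phi((u-x)/\eta),\qquad\Psi(u,y)=\Phi_\eta(u)\zeta(y).$$
Since $\varpi(\Phi_\eta,z)_p\lesssim\eta^{d/p}\min\{1,(z/\eta)^m\}$, the Besov seminorm of $\Phi_\eta$ is $O(\eta^{-\nu})$.

Divide $[0,1]$ into $J$ equal intervals, where $J\ge n$ is a power of two. For large $n$, $\zeta$ is constant on each of them. On the $k$th interval, let $\chi_k$ equal $1$ on a subinterval of half the length and $-1$ on the rest. Put $\chi_k=0$ elsewhere. Sliding the subinterval from one end to the other reverses the sign of $\int\rho\chi_k$. So we can arrange
$$\int\chi_k=\int\rho\chi_k=0 .$$
Let $S=\sum_k\xi_k\chi_k$ with signs $\xi_k=\pm1$. For $0<\delta\le1/8$ and $\lambda\in\{\delta,0,-\delta\}$, define
$$b=1+\lambda S,\qquad g=1+\frac{\delta+S}{1+\lambda S}\,\Psi=1+\frac{\delta-\lambda+(1-\lambda\delta)S}{1-\lambda^2}\,\Psi\quad\text{on }[0,1]^{d+1}.\tag{16}$$
Then $1/2\le g\le3/2$, both marginals of $g$ are uniform, and C1–C6 hold. Moreover,
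$$f=1+\delta\Psi+S(\lambda+\Psi),\qquad r=\int_0^1\rho+c_\rho\frac{\delta-\lambda}{1-\lambda^2}\Phi_\eta .\tag{17}$$
Thus $r$ is constant for $\lambda=\delta$, and $b$ is constant for $\lambda=0$. Since $S$ has at most $3J$ jumps in $(0,1)$, for $\beta\le1/2$ we have
$$\|b-b_l\|_\Pi\le\delta\min\{1,3J2^{-l}\}^{1/2}\le\delta(3J)^\beta2^{-l\beta}.\tag{18}$$
Let $Q_\lambda$ be the law of the sample averaged over independent uniform signs. Write $I(Q',Q)=\int(dQ'/dQ)^2dQ$.

**Lemma 12.** *We have*
$$I(Q_{-\delta},Q_\delta)\le\exp\big(Cn^2\delta^2\eta^d/J\big),\qquad I(Q_0,Q_\delta)\le\exp\big(Cn^2\delta^2(\eta^d+\delta^2)/J\big).$$

*Proof.* The $J$ intervals cut $[0,1]^{d+1}$ into strips. By (17), each strip has probability $1/J$, whatever $\lambda$ and the signs. Condition on the strips to which the observations belong. Under $Q_\lambda$, the groups of observations in different strips are then independent.

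On strip $k$, take $J(1+\delta\Psi)$ as reference probability density, with $L^2$ norm $\|\cdot\|$. Put $a_\lambda=\chi_k(\lambda+\Psi)/(1+\delta\Psi)$. This function has mean zero and is bounded by $1/2$. A group of $N$ observations $z_1,\dots,z_N$ has relative density
$$\mathcal L_\lambda=\tfrac12\prod_i(1+a_\lambda(z_i))+\tfrac12\prod_i(1-a_\lambda(z_i))=\sum_{|E|\text{ even}}\ \prod_{i\in E}a_\lambda(z_i),$$
and $\mathcal L_\lambda\ge2^{-N}$. Terms belonging to different sets $E\subset\{1,\dots,N\}$ are orthogonal.

For even $i\ge2$, the tensor power $a^{\otimes i}$ is unchanged when $a$ is replaced by $-a$. Telescoping therefore gives $\|a_\lambda^{\otimes i}-a_\delta^{\otimes i}\|^2\le i^2\Delta_\lambda$, where $\Delta_\lambda$ is the maximum over the strips of
$$\min\{\|a_\lambda-a_\delta\|^2,\|a_\lambda+a_\delta\|^2\}\cdot\max\{\|a_\lambda\|^2,\|a_\delta\|^2\}.$$
Consequently,
$$\int\frac{\mathcal L_\lambda^2}{\mathcal L_\delta}\le1+2^N\sum_{i\ge2}\binom Nii^2\Delta_\lambda\le1+2\cdot4^NN(N-1)\Delta_\lambda .$$

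The right side is nondecreasing in $N$. Multinomial counts are negatively associated [22], so the expectation of a product of nonnegative nondecreasing functions of the separate counts is at most the product of their expectations. For a binomial $(n,1/J)$ count with $J\ge n$,
$$\mathbb E\,4^NN(N-1)=n(n-1)(4/J)^2(1+3/J)^{n-2}\lesssim n^2/J^2 .$$
Hence $I(Q_\lambda,Q_\delta)\le\exp(Cn^2\Delta_\lambda/J)$. Finally,
$$\Delta_{-\delta}\lesssim\min\{\delta^2,\eta^d\}(\delta^2+\eta^d)\le2\delta^2\eta^d,\qquad\Delta_0\lesssim\delta^2(\delta^2+\eta^d).\qquad\square$$

## 4. Proof of Theorems

The number $\varepsilon=\varepsilon_n(\ell,\theta)$ is characterized by
$$\varepsilon^{-d/\nu}\max\{n,\varepsilon^{-1/\beta}\}\,\frac{\ell}{n^2}=\varepsilon^2 .\tag{19}$$
For $\ell\in\{1,\ln n\}$, let $j_*$ and $l_*$ be the least integers with $2^{j_*}\ge\varepsilon^{-1/\nu}$ and $2^{l_*}\ge\max\{n,\varepsilon^{-1/\beta}\}$. Then $\varepsilon^2\le\ell\,v_{j_*,l_*}\lesssim\varepsilon^2$, and $(j_*,l_*)$ is admissible for large $n$.

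*Proof of Theorem 3(i).* Take $\ell=1$. Lemma 2, (13) and (14) bound the risk of $\hat r_{j_*,l_*}$ by a multiple of
$$2^{-2j_*\nu}+2^{-2l_*\beta}+v_{j_*,l_*}\lesssim\varepsilon^2.\qquad\square$$

*Proof of Theorem 3(ii).* Take $\ell=\ln n$ and $\kappa\ge C_*(1+L+L^2)$. Suppose first that $\beta_0=\beta$. The definition of $l(j)$ gives $2^{-l(j)\beta}\le\hat\sigma_{j,l(j)}$. It also gives $l(j_*)\le l_*$, so $j_*$ belongs to the family. On $\mathcal G$, every $j\ge j_*$ in the family satisfies
$$|\hat r_{j,l(j)}-r(x)|\le CH2^{-j_*\nu}+\tau_j .$$
The estimator is bounded, so the complement of $\mathcal G$ contributes $O(n^{-8})$. By Lemma 11 and (14), the risk is
$$\lesssim2^{-2j_*\nu}+v_{j_*,l_*}\ln n\lesssim\varepsilon^2.$$

If $\beta_0=1/2$, then $l(j)$ is the least $l$ with $2^l\ge n$. Choose instead $2^{j_*}\sim(n/\ln n)^{1/(2\nu+d)}$, and apply Lemma 11 with $\Delta=C(2^{-j_*\nu}+n^{-\beta})$. The risk is $\lesssim(\ln n/n)^{2\nu/(2\nu+d)}+n^{-2\beta}$, which proves (7). □

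*Proof of Theorem 3(iii).* Let $Q$ and $Q'$ be mixtures over models in which $r(x)$ takes the fixed values $r_1$ and $r_2$, respectively. The triangle and Cauchy–Schwarz inequalities give the following form of the constrained risk inequality [6]:
$$|r_1-r_2|\le\big(\mathbb E_{Q'}|\hat r-r_2|^2\big)^{1/2}+I(Q',Q)^{1/2}\big(\mathbb E_Q|\hat r-r_1|^2\big)^{1/2}.\tag{20}$$
Let $\ell\in\{1,\ln n\}$, $\eta=\varepsilon^{1/\nu}$ and $\delta=c_0\varepsilon$, where $c_0>0$ is small.

If $\varepsilon^{-1/\beta}\le n$, take $b=1$, and let $Q$ and $Q'$ be the laws of the sample for $g=1$ and $g=1+\delta\Psi$. Then $I(Q',Q)\le\exp(Cn\delta^2\eta^d)$.

If $\varepsilon^{-1/\beta}>n$, then $\beta<1/2$, because $\varepsilon>n^{-1/2}$. Take $\varepsilon^{-1/\beta}\le J<2\varepsilon^{-1/\beta}$, $Q=Q_\delta$ and $Q'=Q_{-\delta}$.

In both cases all the models lie in $\mathcal M(\theta)$ for small $c_0$, by (18) and the bound on the seminorm of $\Phi_\eta$. We have $|r_1-r_2|\gtrsim c_0\varepsilon$. By (19) and Lemma 12,
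$$I(Q',Q)\le\exp(Cc_0^2\ell),$$
with $C$ independent of $c_0$. For $\ell=1$, (20) proves the first claim.

Now let $\ell=\ln n$. The models forming $Q$ have constant $r$, so they also lie in $\mathcal M(\theta')$. Since $\nu'>\nu$, we have $\varepsilon_n(\ln n,\theta')\le n^{-c}\varepsilon$ for some $c>0$. If $Cc_0^2<c$, the last term of (20) is $o(\varepsilon)$. The second claim follows. □

*Proof of Theorem 5.* (i) *Necessity.* The first inequality of (8) follows from Theorem 3(iii). Let $z$ be the right side of the second.

If $z\le\beta'$, then $z(2+\min\{2,d/\nu\})\ge1$. Hence $z\ge e(\theta)\ge\psi(\theta)$, as required.

If $z>\beta'$, then $z<1/2$. Take $\delta=c_0n^{-z}$, $\eta=n^{-z/\nu}$ and $n^{z/\beta'}\le J<2n^{z/\beta'}$. For small $c_0$, the models forming $Q_\delta$ lie in $\mathcal M(\theta')$, by (18) and because $r$ is constant. Those forming $Q_0$ lie in $\mathcal M(\theta)$, because $b$ is constant and $\delta\eta^{-\nu}=c_0$. By the definition of $z$,
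$$n^2\delta^2(\eta^d+\delta^2)/J\lesssim1.$$
Lemma 12 and (20) give $\max\{R_n(\hat r,\theta),R_n(\hat r,\theta')\}\gtrsim n^{-2z}$. This proves (8).

(ii) *Sufficiency.* Consider the multiples $z$ of $1/\ln n$ for which $n^{-2z}\le(\ln n)^{-40}$ and $\Theta_z=\{\theta\in\Theta:\psi(\theta)\ge z\}$ is nonempty. For each such $z$ we construct an estimator whose error is of order $n^{-z}$, up to logarithms, on every class of $\Theta_z$.

Let $\nu_z$ and $\beta_z$ be the infima of $\nu$ and $\beta$ over $\Theta_z$. By (8) they are positive, and
$$z(2+d/\nu_z)\le1,\qquad z\big(2+\min\{2,d/\nu_z\}+1/\beta_z\big)\le2.\tag{21}$$
Let $l_z$ be the least integer with $2^{l_z}\ge\max\{n,n^{z/\beta_z}\}$. Then $2^{l_z}\le2n^{2-2z}$. For $n\le2^l\le2^{l_z}$, let $j(z,l)$ be the least $j$ with
$$2^{jd+l}\ge n^{2-2z}(\ln n)^{20}.\tag{22}$$
These pairs are admissible and satisfy $v_{j,l}\lesssim n^{-2z}(\ln n)^{20}$. Their pilot levels satisfy $4^{l'}\ge n^{2-2z}\ge n^{z/\beta_z}$. On every class of $\Theta_z$, therefore,
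$$\|b-b_{l'}\|_\Pi^2\le L^2n^{-z},\qquad\|b-b_{l_z}\|_\Pi\le Ln^{-z}.\tag{23}$$
We now choose a level $\hat l$ and put $\hat\jmath=j(z,\hat l)$. To analyse this choice, fix $\theta\in\Theta_z$ and work on $\mathcal G$.

*Case $\nu_z\ge d/2$.* Take $\hat l=l_z$. By (21) and (22), $2^{\hat\jmath d}\ge n^{zd/\nu_z}$. Hence $2^{-\hat\jmath\nu}\le n^{-z}$.

*Case $\nu_z<d/2$.* Now (21) gives $2^{l_z}\le2n^{2-4z}$. So the errors in (12) are $O((\ln n)^8n^{-2z})$ for all $l\le l_z$. Let $\hat l$ be the least $l$ with $n\le2^l\le2^{l_z}$ and
$$\hat T_{l_z}-\hat T_l\le(\ln n)^9n^{-2z}.$$
It exists, because $l_z$ qualifies. The partitions are nested, so $\|b_{l_z}\|_\Pi^2-\|b_l\|_\Pi^2=\|b_{l_z}-b_l\|_\Pi^2$. Together with (23), this gives
$$\|b-b_{\hat l}\|_\Pi^2\lesssim(\ln n)^9n^{-2z}.$$
The least $l$ with $2^l\ge\max\{n,n^{z/\beta}\}$ is at most $l_z$, and by (3) it passes the test for large $n$. Hence $2^{\hat l}\le2\max\{n,n^{z/\beta}\}$. Since $z\le e(\theta)$, (22) gives $2^{\hat\jmath d}\ge n^{zd/\nu}$. Again $2^{-\hat\jmath\nu}\le n^{-z}$.

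In both cases, Lemma 2, (15) and (23) show that for large $n$, simultaneously for all grid values $z\le\psi(\theta)$,
$$|\hat r_{\hat\jmath,\hat l}-r(x)|\le\tau_z:=C_*\hat\sigma_{\hat\jmath,\hat l}+(\ln n)^5n^{-z}\qquad\text{on }\mathcal G .$$
The level $\hat l$ has $O(\ln n)$ possible values, so (14) gives $\mathbb E\tau_z^2\lesssim(\ln n)^{22}n^{-2z}$.

Apply rule (6) to these estimators, ordered by decreasing $z$. The resulting estimator does not depend on $\theta$. For large $n$, the largest grid value $z_*\le\psi(\theta)$ satisfies $n^{-z_*}\lesssim n^{-\psi(\theta)}$. Lemma 11 with $\Delta=0$ bounds the risk by
$$9\,\mathbb E\tau_{z_*}^2+O(n^{-8})\lesssim(\ln n)^{22}n^{-2\psi(\theta)}.\qquad\square$$

*Proof of Corollary 6.* We check (8) for $\psi=e$. Let $z$ be the right side of its second inequality, and let $\theta'\in\Theta_0$. If $\nu'\le d/2$, then
$$e(\theta')\le\frac2{4+1/\beta'}\le z.$$
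If $\beta'\ge\nu'/(2\nu'+d)$, then
$$z\ge\frac2{4+d/\nu+d/\nu'}\ge\min\{e(\theta),e(\theta')\}.$$
So Theorem 5 applies to $\Theta_0$.

Now let $\theta'\notin\Theta_0$, so that $\nu'>d/2$ and $1/\beta'>2+d/\nu'$. Choose $\theta\in\Theta_0$ with $\beta=1/2$, $d/2<\nu<\nu'$ and $1/\beta'>2+d/\nu$. Then $z=2/(2+d/\nu+1/\beta')$ is smaller than both $e(\theta)=1/(2+d/\nu)$ and $e(\theta')=2/(2+d/\nu'+1/\beta')$. Hence (8) fails. □
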